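\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Simp}{\Delta_T^{\mathrm w}}
\newcommand{\Kobs}{K_{\mathrm{obs}}}

\title{\bfseries A Short Proof of Noise-Calibrated Exact Recovery\\ for Multiview Ordinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exact recovery theorem of Chen, Cai, Ma and Yang for multiview ordinal data. The theorem bounds the probability that an ordered-gap estimator returns the wrong group count or partition. Its geometric ingredient is that a random simplex weight is unlikely to bring two group means close together. We obtain this by contracting the simplex once toward a vertex and comparing two volumes, without a density formula or a Remez inequality. Markov's inequality and a count of label changes complete the argument. The theorem is proved under its original hypotheses, with the coverage constant lowered from $4$ to $2$. The same lemmas prove the version with direction-specific radii.
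\end{abstract}
\noindent\textbf{Keywords:} ordinal ranks; gap clustering; exact partition recovery; random projections; small-ball probability; homothety.

\section{Introduction}
\label{sec:introduction}

We consider subjects who belong to an unknown number of latent groups and who each supply rankings in $T$ views. \citet{Chen2026} summarize each subject by $T$ rank correlations, project these vectors along several simplex weights, and cut every sorted projection at its large gaps. They keep the projection with the most blocks. Their Theorem~5 bounds the failure probability of this procedure by three terms, which account for excessive noise, an unsampled group, and the absence of a separating weight. Their Theorem~6 lets the noise radius depend on the weight.

That preprint outlines the deterministic reasoning but omits technical proofs, including those of the tail bound and the simplex estimate in its Theorems~2 and~3. We know of no complete proof elsewhere. Our point of comparison is therefore the proof obtained by completing that outline with the closest existing results.

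Much of such a proof is classical. Clustering by the largest gaps of a concentrated statistic was analyzed by \citet{Channarond2012} for stochastic block models. \citet[Proposition~A.1]{Brault2016} thresholded the gaps and recovered the count and partition together, with a noise term and an occupancy term. Repeated random one-dimensional projections were used for Gaussian mixtures by \citet{Kushnir2017}. The passage from a Bernstein moment bound to a tail bound is standard \citep[Section~2.4]{Boucheron2013}. We claim none of these ideas, and the idea of maximizing the count over projections that cannot split a group is taken from \citet{Chen2026}.

The remaining step is to bound $\bbP(|W^\top d|\leq g)$, where $W$ is uniform on the simplex and $d$ is a difference of two means. Two routes are known. The first studies the law of $W^\top d$, whose density is a B-spline \citep{Curry1966}; see also \citet{Dempster1968}. One bounds the density by $(T-1)/(\max_td_t-\min_td_t)$, using spline identities or cones over a section of the simplex. A further argument is then needed to replace the denominator by $\|d\|_\infty$, since the coordinates of $d$ may be large and nearly equal.

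The second route is the multivariate Remez inequality of \citet{Brudnyi1973}. If a measurable set $E$ occupies a fraction $p>0$ of an $n$-dimensional convex body $V$, every polynomial $f$ of degree at most $k$ satisfies $\sup_V|f|\leq(4n/p)^k\sup_E|f|$. The case $k=1$ gives the constant $4$ of \citet{Chen2026}, and the sharp Chebyshev form of the inequality gives $2$. The usual proof integrates in polar coordinates about a maximum point, selects a ray that meets $E$ in a large set, and applies the univariate Remez inequality on that ray.

Our simplification lies in this step. A small contraction toward a suitable vertex carries the part of the simplex where $w^\top d\geq-g$ into the part where $w^\top d>g$. The slab between the two levels is then no larger than the volume lost in the contraction. The argument looks at only one coordinate of $d$ and involves no sections, rays, or integration. Shrinking a simplex toward a favorable point is a familiar device; \citet{Blum1999}, for example, used it for universal portfolios. Thus neither the device nor the slab inequality is new. The contribution is a complete proof of the recovery theorem from three lemmas of a few lines each, none of which relies on a result cited above.

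Section~\ref{sec:method} defines the data and the estimator. Section~\ref{sec:theory} states the assumptions, proves the lemmas, and deduces both recovery theorems.

\section{Methodology}
\label{sec:method}

\subsection{Reference signatures and the recovery target}

The model and estimator are those of \citet{Chen2026}. Subject $r\in\{1,\ldots,m\}$ has a hidden label $Y_r\in\{1,\ldots,K_0\}$ and an observed signature $R_r\in[0,1]^T$. The coordinate $R_r^t$ is the Spearman correlation between the subject's ranking in view $t$ and a fixed reference, rescaled to $[0,1]$. The proofs do not depend on this construction. Let $\Kobs$ be the number of distinct labels in the sample, and let $e_t$ be the $t$th coordinate vector.

Write $\eta_k=\bbE(R_r\mid Y_r=k)$ and $\Simp=\{w\in\bbR^T:w\geq0,\ \mathbf1^\top w=1\}$. The separations before and after projection are
$$
\Delta_\infty=\min_{k<\ell}\|\eta_k-\eta_\ell\|_\infty,\qquad
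\gamma(w)=\min_{k<\ell}|w^\top(\eta_k-\eta_\ell)|.
$$
Both are $+\infty$ when $K_0=1$. An estimate $(\widehat K,\widehat Y_1,\ldots,\widehat Y_m)$ is \emph{exact} if $\widehat K=K_0$ and some permutation $\tau$ of $\{1,\ldots,K_0\}$ satisfies $\tau(\widehat Y_r)=Y_r$ for every $r$.

\subsection{The ordered-gap estimator}

The inputs are a multiplier $\vartheta\geq2$ and a nonempty pool $w^1,\ldots,w^J\in\Simp$ with radii $\rho_1,\ldots,\rho_J\geq0$. For candidate $j$, sort the scores $(w^j)^\top R_r$ and place a cutoff at the midpoint of each consecutive gap longer than $\vartheta\rho_j$. The cutoffs divide the subjects into $\widehat K_j$ nonempty blocks, numbered from left to right. Let $\widehat Y_r^j$ be the block of subject $r$. The estimator returns the count and labels of a candidate with the largest $\widehat K_j$. Our results hold for every way of breaking ties, including the one prescribed by \citet{Chen2026}.

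The \emph{uniform-radius estimator} takes $\vartheta=3$ and $\rho_j=\rho$ for all $j$. In this case $\widehat K_\rho(w)$ denotes the number of blocks produced by a weight $w$.

\section{Theory}
\label{sec:theory}

\subsection{Assumptions}

We use the finite-sample content of Assumptions~1 and~3 of \citet{Chen2026}.

\begin{assumption}[Sampling]\label{ass:sampling}
The pairs $(R_r,Y_r)$ are iid, and $\pi_{\min}=\min_k\bbP(Y_r=k)>0$.
\end{assumption}

\begin{assumption}[Bernstein control]\label{ass:bernstein}
Each group $k$ has a deterministic matrix $A_k$ and a constant $b_k\geq0$ for which
$$
\log\bbE\bigl(e^{u^\top(R_r-\eta_k)}\mid Y_r=k\bigr)
\leq\frac{\|A_k^\top u\|_2^2}{2(1-b_k\|u\|_\infty)}
\qquad\text{whenever }b_k\|u\|_\infty<1.
$$
\end{assumption}

\subsection{Concentration}

\begin{lemma}[Tail bound]\label{lem:tail}
Under Assumption~\ref{ass:bernstein}, let $u\in\bbR^T$, $x>0$, and
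$\rho\geq\max_k\{\sqrt{2x}\,\|A_k^\top u\|_2+xb_k\|u\|_\infty\}$. Then
$$\bbP\{|u^\top(R_r-\eta_{Y_r})|>\rho\}\leq2e^{-x}.$$
\end{lemma}

\begin{proof}
Fix $k$, and write $a=\|A_k^\top u\|_2$ and $b=b_k\|u\|_\infty$. For $s>\rho$ take $\lambda=2x/(s+bx)$. Since $s-bx>\sqrt{2x}\,a$, we have $1-b\lambda>a\lambda/\sqrt{2x}\geq0$. Markov's inequality and Assumption~\ref{ass:bernstein} at $\pm\lambda u$ give
$$
\bbP\{\pm u^\top(R_r-\eta_k)>s\mid Y_r=k\}
\leq\exp\Bigl\{\frac{a^2\lambda^2}{2(1-b\lambda)}-\lambda s\Bigr\}
\leq e^{x(1-b\lambda)-\lambda s}=e^{-x}.
$$
Add the two signs, average over $k$, and let $s\downarrow\rho$.
\end{proof}

This is the usual Chernoff argument, with $\lambda$ written so that $a=0$ and $b=0$ need no separate treatment.

\subsection{Separating projections}

For $g>0$ put
$$
q_*(g)=\min\Bigl\{1,\ \frac{2(T-1)\binom{K_0}{2}g}{\Delta_\infty}\Bigr\},
$$
with $q_*(g)=1$ if $\Delta_\infty=0$. The function $q(g)$ of \citet{Chen2026} is the same expression with the leading factor $2$ replaced by $4$.

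\begin{lemma}[Coverage by contraction]\label{lem:coverage}
If $T,K_0\geq2$ and $W$ is uniform on $\Simp$, then $\bbP\{\gamma(W)\leq g\}\leq q_*(g)$ for every $g>0$.
\end{lemma}

\begin{proof}
We may assume $q_*(g)<1$, so that $\epsilon=2g/\Delta_\infty$ lies in $(0,1)$. Take a pair of groups, ordered so that $d=\eta_k-\eta_\ell$ has a coordinate $d_t\geq\Delta_\infty$. The map
$$h(w)=(1-\epsilon)w+\epsilon e_t$$
sends $\Simp$ into itself and multiplies $(T-1)$-dimensional volume by $(1-\epsilon)^{T-1}$. If $w^\top d\geq-g$, then $h(w)^\top d\geq-(1-\epsilon)g+2g>g$. Hence
$$\bbP(W^\top d>g)\geq(1-\epsilon)^{T-1}\,\bbP(W^\top d\geq-g),$$
and therefore
$$
\bbP(|W^\top d|\leq g)=\bbP(W^\top d\geq-g)-\bbP(W^\top d>g)
\leq1-(1-\epsilon)^{T-1}\leq(T-1)\epsilon.
$$
Sum over the $\binom{K_0}{2}$ pairs.
\end{proof}

The factor $2$ in this lemma cannot be lowered for any $T\geq2$. To see this, take two groups with $\eta_1=e_1$ and $\eta_2=g(\mathbf1-e_1)$, where $0<g<1$. Then $\Delta_\infty=1$ and $\gamma(W)=|(1+g)W_1-g|$. Since $\bbP(W_1>s)=(1-s)^{T-1}$ on $[0,1]$,
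$$
\bbP\{\gamma(W)\leq g\}=1-\Bigl(1-\frac{2g}{1+g}\Bigr)^{T-1}\sim2(T-1)g
\qquad(g\downarrow0).
$$
This example concerns coverage only and is not used below.

\subsection{Group count and joint partition recovery}

\begin{lemma}[Counting label changes]\label{lem:count}
Suppose that
\begin{equation}
|(w^j)^\top(R_r-\eta_{Y_r})|\leq\rho_j
\qquad\text{for all }r\leq m\text{ and }j\leq J.
\label{eq:projected}
\end{equation}
Then no candidate splits a group, and $\widehat K_j\leq\Kobs$ for every $j$. If also $\Kobs=K_0$ and $\gamma(w^i)>(\vartheta+2)\rho_i$ for some $i$, the estimator is exact.
\end{lemma}

\begin{proof}
For candidate $j$, two scores from the same group differ by at most $2\rho_j\leq\vartheta\rho_j$, so no cutoff lies between them. Thus $\widehat Y_r^j=f_j(Y_r)$ for a map $f_j$ from the sampled labels onto $\{1,\ldots,\widehat K_j\}$. This proves the first assertion.

For candidate $i$, scores from different groups differ by at least $\gamma(w^i)-2\rho_i>\vartheta\rho_i$. The true label changes at least $K_0-1$ times along the sorted list, and each change creates a cutoff. The selected candidate $j$ therefore has $\widehat K_j\geq\widehat K_i\geq K_0$. Its surjection $f_j$ must be a bijection, and we take $\tau=f_j^{-1}$.
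\end{proof}

For $x>0$ and $\rho\geq0$, let
$$
\rho_m(x)=\max_{k,t}\{\sqrt{2x}\,\|A_k^\top e_t\|_2+xb_k\},\qquad
\mathcal E_\rho=\Bigl\{\max_{r\leq m}\|R_r-\eta_{Y_r}\|_\infty\leq\rho\Bigr\}.
$$

\begin{theorem}[Exact recovery with a uniform radius]\label{thm:main}
The uniform-radius estimator has the following properties.
\begin{enumerate}
\item[(i)] On $\mathcal E_\rho$, we have $\widehat K_\rho(w)\leq\Kobs$ for all $w\in\Simp$. On the same event, the estimator is exact provided that $\Kobs=K_0$ and the pool contains a weight with $\gamma(w)>5\rho$.
\item[(ii)] Let Assumptions~\ref{ass:sampling} and~\ref{ass:bernstein} hold, and let $\rho=\rho_m(x)$, $g>5\rho$, and $T\geq2$. Suppose the pool includes $N$ independent uniform points of $\Simp$. Whatever its other members are, and even if they depend on the data,
\begin{equation}
\bbP(\text{the estimator is not exact})
\leq2mTe^{-x}+K_0e^{-m\pi_{\min}}+q_*(g)^N.
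\label{eq:main}
\end{equation}
\item[(iii)] Let the same two assumptions hold and let $\rho=\rho_m(x)$. If $K_0=1$, or if $T=1$ and $\gamma(1)>5\rho$, then \eqref{eq:main} holds for every pool without its last term.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $w\in\Simp$ satisfies $|w^\top z|\leq\|z\|_\infty$. Hence $\mathcal E_\rho$ implies \eqref{eq:projected} for all pools at once, and (i) is Lemma~\ref{lem:count} with $\vartheta=3$.

By (i), a failure requires one of three events. The first is $\mathcal E_\rho^c$, whose probability is at most $2mTe^{-x}$ by Lemma~\ref{lem:tail} with $u=e_t$, summed over $r$ and $t$. The second is $\Kobs<K_0$, whose probability is at most $K_0(1-\pi_{\min})^m\leq K_0e^{-m\pi_{\min}}$. The third is that every candidate has $\gamma(w)\leq5\rho$. This is impossible in the cases listed in (iii). In the remaining cases of (ii) it forces $\gamma\leq g$ at all $N$ independent points, which has probability at most $q_*(g)^N$ by Lemma~\ref{lem:coverage}. Add the three bounds.
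\end{proof}

Because $q_*\leq q$, Theorem~\ref{thm:main} contains every assertion of Theorem~5 of \citet{Chen2026}. When $q(g)<1$, the last term of \eqref{eq:main} is $2^{-N}q(g)^N$.

We turn to radii that vary with the direction. Call a fixed pool, with its radii, \emph{valid at level $x$} if
$$
\bbP\{|(w^j)^\top(R_1-\eta_{Y_1})|>\rho_j\}\leq2e^{-x}\qquad(j\leq J).
$$
Under Assumption~\ref{ass:bernstein}, Lemma~\ref{lem:tail} shows that the radii $\rho_j=\sqrt{2x\bar v_j}+x\bar c_j$ are valid whenever $\bar v_j\geq\max_k\|A_k^\top w^j\|_2^2$ and $\bar c_j\geq\max_kb_k\|w^j\|_\infty$. Let $\mathcal G$ be the event that $\gamma(w^j)>(\vartheta+2)\rho_j$ for some $j$.

\begin{theorem}[Exact recovery with direction-specific radii]\label{thm:directional}
Let Assumption~\ref{ass:sampling} hold. For a fixed pool that is valid at level $x$, there is an event of probability at least $1-2mJe^{-x}$ on which no candidate splits a group, and on which $\mathcal G$ and $\Kobs=K_0$ together imply exactness. If the $J$ weights and their radii are random, independent of the sample, and valid at level $x$ with probability at least $1-\delta_{\rm cal}$, then
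$$
\bbP(\text{the estimator is not exact})
\leq2mJe^{-x}+K_0e^{-m\pi_{\min}}+\bbP(\mathcal G^c)+\delta_{\rm cal}.
$$
Both statements remain true with all probabilities conditioned on independent pilot data.
\end{theorem}

\begin{proof}
For a fixed valid pool, \eqref{eq:projected} fails with probability at most $2mJe^{-x}$, and Lemma~\ref{lem:count} gives the first statement. For a random pool, condition on the weights and radii, which leaves the law of the sample unchanged. Outside an event of probability at most $\bbP(\mathcal G^c)+\delta_{\rm cal}$, the pool is valid and $\mathcal G$ holds. The conditional failure probability is then at most $2mJe^{-x}+K_0e^{-m\pi_{\min}}$, and averaging gives the bound. Conditioning on an independent pilot also leaves the law of the sample unchanged, so the same argument applies.
\end{proof}

Together with the Bernstein radii above, this is Theorem~6 of \citet{Chen2026}.

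\section{Conclusion}
\label{sec:conclusion}

We proved the two recovery guarantees for the ordered-gap estimator from Markov's inequality, the scaling of volume under a contraction, and the fact that a surjection between finite sets of equal size is a bijection. The contraction replaces the analysis of simplex sections or rays, and it gives the best universal constant in the coverage lemma.

The sharpness of that constant does not make the full bound \eqref{eq:main} optimal. We have also not treated the central limit theorem, the tuple estimator, or the information lower bounds of \citet{Chen2026}, on which these two guarantees do not depend.

\end{document}
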